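\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\gbar}{\bar{\mathbf{g}}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vth}{\bm{\theta}}
\newcommand{\vxi}{\bm{\xi}}
\newcommand{\vde}{\bm{\delta}}
\newcommand{\E}{\mathbb{E}}
\title{Stationarity of PowerStep: A Short Pathwise Proof\\via $\ell_q$-Norm Polarization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The PowerStep optimizer passes its momentum through a coordinate-wise signed power, but this map is not Lipschitz in general, which complicates the convergence analysis. \citet{lu2026} proved a finite-horizon stationarity bound by splitting the momentum into signal and noise and combining several moment estimates. We give a short deterministic proof of their theorem. An $\ell_q$ form of the polarization identity supplies a term that cancels every error depending on the size of the momentum, so no moment estimate is needed. The resulting inequality holds for every sequence of oracle outputs, and the theorem follows by taking one expectation. The hypotheses are unchanged and no constant increases. The noise coefficient becomes $2$ for every exponent, compared with about $7.35\times10^4$ at the recommended exponent $0.1$.
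\end{abstract}

\section{Introduction}

Momentum methods with nonlinear updates are harder to analyze than the heavy-ball method \citep{polyak1964}, because the nonlinearity commutes with neither averaging nor expectation. Examples include sign updates \citep{bernstein2018}, normalized updates \citep{cutkosky2020} and the signed-power updates of PowerStep \citep{lu2026}.

The main theorem of \citet[Theorem~1]{lu2026} bounds the time average of $\E\|\nabla f\|_q^q$ along a PowerStep run by $O(T^{-1/2})$ plus a multiple of the average noise moment. It allows biased noise with only a $q$-th moment, where $1<q\le2$, and its noise coefficient does not depend on the momentum coefficient. Their proof, the only one we know, uses four lemmas. These cover perturbations of the transform, moments of the update and accumulated noise, mean-square gradient drift, and expected alignment.

For linear momentum in Euclidean geometry, a more direct route is known. One expands the inner product of the gradient and the momentum by polarization, then bounds their difference through a one-step recursion \citep{guo2021,beikmohammadi2024}. We show that this route survives the signed-power transform, with three consequences:

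\begin{itemize}
\item \textbf{Simpler proof.} One scalar inequality and two telescoping sums give the theorem. Probability enters only after the bound has been proved for every trajectory.
\item \textbf{Full strength.} All exponents, momentum coefficients, step-size constants and horizons of the original theorem are covered. Each of our three constants is at most the original one.
\item \textbf{Unbounded gradients.} The same proof gives the $\ell_q$ bound without a global gradient bound, an extension that \citet{lu2026} left open. Only the linear case then needs a step-size restriction.
\end{itemize}

\section{Algorithm}

Fix an objective $f:\mathbb R^d\to\mathbb R$, a starting point $\vth_0$, a momentum coefficient $\gamma\in[0,1)$, an exponent $\beta\in(0,1]$ and a step size $\eta>0$. Given gradient estimates $\vg_1,\vg_2,\ldots$, the iteration analyzed by \citet{lu2026} is
\begin{equation}\label{eq:update}
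\vm_0=\mathbf 0,\qquad \vm_t=\gamma\vm_{t-1}+\vg_t,\qquad \vth_t=\vth_{t-1}-\eta\,\Phi_\beta(\vm_t),
\end{equation}
where $\Phi_\beta(\vx)_i=\operatorname{sign}(x_i)|x_i|^\beta$.

\subsection{The Transform as a Gradient}
Set $h=1-\gamma$, $q=1+\beta$ and $p=q/\beta$, so that $1/p+1/q=1$. Our analysis is built on the convex function $\psi(\vx)=\|\vx\|_q^q$. Computing coordinate by coordinate gives
\begin{equation}\label{eq:identities}
\nabla\psi=q\,\Phi_\beta,\qquad \langle\vx,\Phi_\beta(\vx)\rangle=\psi(\vx),\qquad \|\Phi_\beta(\vx)\|_p=\|\vx\|_q^\beta.
\end{equation}

\subsection{Relation to Prior Analyses}
\citet{lu2026} unroll the momentum into accumulated gradients and accumulated noise. They bound the update in mean square, transfer that bound to the gradient drift, and separate the correlated products by Cauchy--Schwarz and an optimized Young inequality. We need none of these steps. The two proofs share the smoothness inequality for $f$, convexity of $\psi$ and the scalar H\"older continuity of $\Phi_\beta$, which we reprove.

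The plan of our proof comes from the Euclidean literature. The polarized descent inequality appears in \citet{li2021}. \citet{guo2021} combine such an inequality with the moving-average error recursion of \citet{wang2017}, using its negative term to absorb drift. \citet[Lemma~1]{beikmohammadi2024} give a deterministic version for arbitrary gradient errors. That result concerns $\beta=1$ and is the closest precedent. \citet{feoktistov2026} treat nonlinear updates generated by strongly convex regularizers, under unbiased noise of finite variance. Those updates are Lipschitz in the momentum, so they exclude $\Phi_\beta$ for $\beta<1$.

Our substitute for polarization, Lemma~\ref{lem:polar}, is a rearrangement of the classical smoothness inequality for $q$-th powers; see \citet{xu1991} and \citet{rodomanov2020}. Our contribution is the observation that its spare term $\beta\psi$ absorbs both the curvature error and the drift of PowerStep.

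\section{Convergence Analysis}
Let $\gbar_t=\nabla f(\vth_{t-1})$ be the true gradient and $\vxi_t=\vg_t-\gbar_t$ the oracle error. The two assumptions are those of \citet{lu2026}.

\begin{assumption}[Objective]\label{as:f}
The function $f$ is $C^1$ with $f\ge f^*>-\infty$, and there are $L_p,G>0$ such that, for all $\vx,\vy$,
\[
\|\nabla f(\vx)-\nabla f(\vy)\|_q\le L_p\|\vx-\vy\|_p,\qquad \|\nabla f(\vx)\|_q\le G.
\]
\end{assumption}

\begin{assumption}[Oracle]\label{as:oracle}
Given the past $\mathcal F_{t-1}$, the error obeys $\E[\|\vxi_t\|_q^q\mid\mathcal F_{t-1}]\le\sigma^q$. Its mean need not vanish.
\end{assumption}

\begin{theorem}[Pathwise and expected stationarity]\label{thm:main}
Let Assumption~\ref{as:f} hold and put $\Delta_0=f(\vth_0)-f^*$. Run \eqref{eq:update} for $T\ge1$ steps with $\eta=c/\sqrt T$, where $c>0$. Define
\begin{equation}\label{eq:constants}
C_1=\frac{qh^\beta\Delta_0}{c}+\frac{(1+\gamma)cL_pG^{2\beta}}{h^q},\qquad
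C_2=\frac{2\gamma G^q}{h},\qquad
R_T=\frac{C_1}{\sqrt T}+\frac{C_2}{T}.
\end{equation}
Then every sequence $\vg_1,\ldots,\vg_T\in\mathbb R^d$ satisfies
\begin{equation}\label{eq:pathwise}
\frac1T\sum_{t=1}^T\|\gbar_t\|_q^q\le R_T+\frac2T\sum_{t=1}^T\|\vxi_t\|_q^q.
\end{equation}
If Assumption~\ref{as:oracle} also holds and $\nu_t=\E\|\vxi_t\|_q^q$, then
\begin{equation}\label{eq:expected}
\frac1T\sum_{t=1}^T\E\|\gbar_t\|_q^q\le R_T+\frac2T\sum_{t=1}^T\nu_t,
\qquad
\min_{1\le t\le T}\E\|\gbar_t\|_2^2\le G^{1-\beta}(R_T+2\sigma^q).
\end{equation}
\end{theorem}

Statement~\eqref{eq:expected} is Theorem~1 of \citet{lu2026} with noise coefficient $C_\beta=2$. Here $C_1$ and $C_2$ do not depend on $\sigma$. Appendices~\ref{app:polar} and~\ref{app:proof} contain the entire proof. The remaining subsections compare the constants with the original ones, remove the global gradient bound, and show that no noise coefficient below $2$ works for all $\beta$.

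\section{Discussion and Conclusion}
The PowerStep guarantee is a deterministic fact: along every trajectory, the average of $\|\gbar_t\|_q^q$ exceeds twice the average of $\|\vxi_t\|_q^q$ by at most $O(T^{-1/2})$. This explains why bias, correlation and infinite variance cause no difficulty. It also shows that the growth of the original noise coefficient as $\beta\to0$ comes from the estimates rather than the algorithm.

Like the original theorem, the result concerns a constant step size and exact updates. It does not address weight decay or learning-rate schedules, and it does not exploit cancellation in unbiased noise.

\appendix
\section{Complete Convergence Proofs}

\paragraph{Proof idea.}
Lemma~\ref{lem:polar} bounds the gradient by its inner product with the update and its distance from the rescaled momentum. The first quantity telescopes by smoothness of $f$, and the second by convexity of $\psi$. Each leaves an error involving the size of the momentum, which the lemma's extra term cancels. All sums run over $t=1,\ldots,T$.

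\subsection{Polarization}\label{app:polar}

\begin{lemma}[$\ell_q$ polarization]\label{lem:polar}
For all $\vx,\vy\in\mathbb R^d$,
\[
\psi(\vx)+\beta\psi(\vy)\le q\langle\vx,\Phi_\beta(\vy)\rangle+2^{1-\beta}\psi(\vy-\vx).
\]
\end{lemma}
\begin{proof}
Every term is a sum over coordinates, so take $d=1$. The increment of $\Phi_\beta$ over an interval of length $\ell$ is the integral of $\beta|z|^{\beta-1}$, a nonincreasing function of $|z|$. It is therefore largest for the interval centered at zero, where it equals $2(\ell/2)^\beta=2^{1-\beta}\ell^\beta$. By \eqref{eq:identities},
\[
|x|^q+\beta|y|^q-qx\Phi_\beta(y)
=q\int_y^x\bigl(\Phi_\beta(z)-\Phi_\beta(y)\bigr)\,dz
\le q\int_0^{|x-y|}2^{1-\beta}\ell^\beta\,d\ell
=2^{1-\beta}|x-y|^q.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We may take $G=1$. Indeed, replacing $(f,\vg_t,L_p,c)$ by $(f/G,\vg_t/G,L_p/G,cG^\beta)$ preserves the iterates and divides both sides of \eqref{eq:pathwise} by $G^q$. Put $\vw_t=h\vm_t$ and $\alpha=\eta h^{-\beta}$, so that
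\[
\vw_0=\mathbf 0,\qquad \vw_t=\gamma\vw_{t-1}+h\vg_t,\qquad \vth_t=\vth_{t-1}-\alpha\Phi_\beta(\vw_t).
\]
With $\kappa=\gamma L_p\alpha/h$ and $\rho=L_p\alpha+2\kappa=(1+\gamma)L_p\eta/h^q$, inequality \eqref{eq:pathwise} multiplied by $T$ reads
\begin{equation}\label{eq:goal}
\sum\psi(\gbar_t)\le\frac{q\Delta_0}{\alpha}+\rho T+\frac{2\gamma}{h}+2\sum\psi(\vxi_t).
\end{equation}
If $\rho>1$, this holds because $\psi(\gbar_t)\le1$. Assume from now on that $\rho\le1$.

\paragraph{Descent.}
Integrating the Lipschitz bound along the step, whose $\ell_p$ length is $\alpha\|\vw_t\|_q^\beta$, gives
$f(\vth_t)\le f(\vth_{t-1})-\alpha\langle\gbar_t,\Phi_\beta(\vw_t)\rangle+\frac12L_p\alpha^2\|\vw_t\|_q^{2\beta}$.
Since $f(\vth_T)\ge f^*$,
\begin{equation}\label{eq:descent}
\sum\langle\gbar_t,\Phi_\beta(\vw_t)\rangle\le\frac{\Delta_0}{\alpha}+\frac{L_p\alpha}{2}\sum\psi(\vw_t)^{2\beta/q}.
\end{equation}

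\paragraph{Tracking.}
Set $\gbar_0=\gbar_1$, $\ve_t=\vw_t-\gbar_t$ and $\vde_t=\gbar_{t-1}-\gbar_t$. The Lipschitz bound gives $\|\vde_t\|_q\le L_p\alpha\|\vw_{t-1}\|_q^\beta$, with both sides zero at $t=1$. The recursion for $\vw_t$ expresses $\ve_t$ as a convex combination,
\[
\ve_t=\gamma\,\ve_{t-1}+\frac h2\,(2\vxi_t)+\frac h2\Bigl(\frac{2\gamma}{h}\vde_t\Bigr).
\]
As $\psi$ is convex and homogeneous of degree $q$,
\[
\psi(\ve_t)\le\gamma\psi(\ve_{t-1})+2^\beta h\bigl[\psi(\vxi_t)+\kappa^q\psi(\vw_{t-1})^\beta\bigr].
\]
Sum over $t$, move the terms $\gamma\psi(\ve_t)$ with $t\ge1$ to the left, and divide by $h$. Using $\psi(\ve_0)=\psi(\gbar_1)\le1$, $\vw_0=\mathbf 0$ and $\kappa\le1$, we obtain
\begin{equation}\label{eq:tracking}
\sum\psi(\ve_t)\le\frac\gamma h+2^\beta\sum\bigl[\psi(\vxi_t)+\kappa\,\psi(\vw_t)^\beta\bigr].
\end{equation}

\paragraph{Cancellation.}
Sum Lemma~\ref{lem:polar} over the pairs $(\vx,\vy)=(\gbar_t,\vw_t)$ and insert \eqref{eq:descent} and \eqref{eq:tracking}:
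\begin{align*}
\sum\psi(\gbar_t)+\beta\sum\psi(\vw_t)
&\le\frac{q\Delta_0}{\alpha}+\frac{2\gamma}{h}+2\sum\psi(\vxi_t)\\
&\quad+\sum\Bigl[\frac q2L_p\alpha\,\psi(\vw_t)^{2\beta/q}+2\kappa\,\psi(\vw_t)^\beta\Bigr].
\end{align*}
For $z\ge0$ and $0<r\le1$, concavity gives $z^r\le1+rz$. Apply this with $r=2\beta/q$ and $r=\beta$. Since $q\le2$ and $\rho\le1$, each bracket is at most
\[
L_p\alpha\Bigl(\frac q2+\beta\psi(\vw_t)\Bigr)+2\kappa\bigl(1+\beta\psi(\vw_t)\bigr)
\le\rho\bigl(1+\beta\psi(\vw_t)\bigr)\le\rho+\beta\psi(\vw_t).
\]
The terms $\beta\psi(\vw_t)$ cancel, which proves \eqref{eq:goal} and hence \eqref{eq:pathwise}.

Finally, return to general $G$. The expectation of \eqref{eq:pathwise} is the first bound in \eqref{eq:expected}. The second follows from $\nu_t\le\sigma^q$ and $\|\gbar_t\|_2^2\le\|\gbar_t\|_q^2\le G^{1-\beta}\|\gbar_t\|_q^q$, because a minimum does not exceed an average.\hfill$\square$

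\subsection{Comparison with the Original Constants}
With $M=((G+\sigma)/h)^{2\beta}$ and $B=\sqrt M+\frac12(2G/h)^\beta$, the constants of \citet[Appendix~D]{lu2026} are
\begin{gather*}
\widetilde C_1=2^qh^\beta\Bigl[\frac{\Delta_0}{c}+cL_p\Bigl(\frac M2+\frac{\gamma B\sqrt M}{h}\Bigr)\Bigr],\\
\widetilde C_2=2^qh^\beta\,\frac{\gamma BG}{h},\qquad
\widetilde C_\beta=2^\beta\beta\Bigl(\frac{2^{2-\beta}}{q}\Bigr)^{q/\beta}.
\end{gather*}
Substituting $B\ge\sqrt M\ge(G/h)^\beta$ and $2^q\ge2\ge q$, and noting $1+2\gamma/h=(1+\gamma)/h$, gives $\widetilde C_1\ge C_1$ and $\widetilde C_2\ge C_2$. Bernoulli's inequality gives $\beta z^{q/\beta}\ge qz-1$ for $z\ge0$, so $\widetilde C_\beta\ge4-2^\beta\ge2$. Theorem~\ref{thm:main} therefore implies the original bound with its original constants, for every choice of parameters.

\subsection{Conditions That Remove the Gradient Bound}

\begin{corollary}[Unbounded gradients]\label{cor:unbounded}
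Delete the condition $\|\nabla f(\vx)\|_q\le G$ from Assumption~\ref{as:f}. Then \eqref{eq:pathwise} and its expectation remain valid, with the constants \eqref{eq:constants}, for any $G>0$ such that
\[
\|\nabla f(\vth_0)\|_q\le G,\qquad (1+\gamma)L_p\eta\le h^qG^{1-\beta}.
\]
For $\beta<1$ and any $c>0$, both conditions hold at every horizon with
\[
G=\max\Bigl\{\|\nabla f(\vth_0)\|_q,\ \bigl((1+\gamma)L_pc/h^q\bigr)^{1/(1-\beta)}\Bigr\}.
\]
For $\beta=1$, the second condition is $\eta\le h^2/((1+\gamma)L_p)$.
\end{corollary}
\begin{proof}
The proof of \eqref{eq:pathwise} uses the gradient bound twice: to obtain $\psi(\gbar_1)\le1$ and to dismiss the case $\rho>1$. After the rescaling by $G$, the two stated conditions say exactly that $\psi(\gbar_1)\le1$ and $\rho\le1$. The displayed choice of $G$ works because $\eta\le c$.
\end{proof}

\subsection{Interpretation and Limits}
The coefficient $2$ is the best one that is independent of $\beta$ and $\gamma$. Take $d=1$, $f=\sin$, $\theta_0=0$ and $\gamma=0$. Fix an integer $n\ge1$ and put $\varepsilon=(n/(n+1))^{1/\beta}$. Let the oracle repeat a cycle of $n$ outputs equal to $1$ followed by $n+1$ outputs equal to $-\varepsilon$. Both assumptions hold with $L_p=G=1$ and $\sigma=2$.

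The steps in each cycle sum to zero, so $|\theta_t|\le nc/\sqrt T$ and $\bar g_t\to1$ uniformly in $t$ as $T\to\infty$. The average of $|\bar g_t|^q$ tends to $1$, and the average of $|\xi_t|^q$ tends to $\frac{n+1}{2n+1}(1+\varepsilon)^q$. Any noise coefficient for which the first bound in \eqref{eq:expected} holds with $R_T\to0$ must therefore satisfy
\[
C_\beta\ge\frac{2n+1}{n+1}\,(1+\varepsilon)^{-q}.
\]
The right side tends to $2$ as $\beta\to0$ and then $n\to\infty$. This example uses a biased oracle, and it does not show that $2$ is optimal for any fixed $\beta$. We also make no optimality claim for the $T^{-1/2}$ term.

\end{document}
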